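\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Phase Retrieval of Peaky Signals: The Sharp Threshold for PhaseLift with Bernoulli Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random Bernoulli measurements cannot tell the coordinate vectors apart, so recovery guarantees for PhaseLift with such measurements assume that the signal is flat. This paper determines what a peak actually costs. To a signal $x\in\RR^n$ we attach an explicit \emph{balancing number} $k(x)$, which measures how many entries are needed to outweigh the largest one.

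We show that PhaseLift has a sharp threshold at $m=2n\,k(x)^2$ measurements, for every signal with $\log n\ll k(x)\ll\sqrt n$. Above the threshold, recovery is uniform and tolerates noise. Below it, the true solution does not minimize the trace. For simultaneous recovery of all signals with $k(x)\le k$, the threshold is $2nk^2$ whenever $1\ll k\ll\sqrt n$.
\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, PhaseLift, Bernoulli measurements, phase transitions, semidefinite programming
\end{IEEEkeywords}

\section{Introduction}

\subsection{Peaky Signals in Phase Retrieval}

In real phase retrieval, one tries to find a signal $x\in\RR^n$, up to sign, given known vectors $a_i$ and the numbers
\begin{equation}\label{eq-meas}
y_i=(a_i^Tx)^2+w_i\qquad(i=1,\dots,m),
\end{equation}
where $w$ is noise. Throughout this paper the $a_i$ are independent and uniform on $\{1,-1\}^n$. This is the simplest model of an instrument that modulates phases but not amplitudes.

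Such measurements have a blind spot: $a_i^TXa_i$ depends on the diagonal of $X$ only through its sum. In particular, all coordinate vectors give the same data. The usual remedy is to exclude every signal with a large entry. But nearly all of the excluded signals are perfectly identifiable, and it is natural to ask about them. \emph{Given a peaky signal, how many measurements does PhaseLift need, and which feature of the signal decides this?}

\subsection{Flat Signals and Balanced Signals}

PhaseLift \cite{CSV,DH} recovers all signals from $O(n)$ Gaussian measurements \cite{CL}. Krahmer and Liu \cite{KL} proved that $O(n)$ Bernoulli measurements suffice for all \emph{$\mu$-flat} signals, those with $\norm{x}_\infty\le\mu\norm{x}_2$, when $\mu$ is a small constant. Krahmer and St\"oger \cite{KS} obtained $\mu=1/81$ and treated complex signals. McRae's guarantees for nonconvex methods \cite{McR} use the same kind of assumption. Stability of phase retrieval in the span of independent random variables, without sampling, is characterized in \cite{ADRT}. None of these results describes PhaseLift on peaky signals.

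If \emph{all} $2^n$ sign vectors are measured, the question becomes one about minimum trace factor analysis. By results of Ledermann and of Delorme and Poljak, that method recovers $xx^T$ exactly when $x$ is \emph{balanced}, meaning $2\norm{x}_\infty\le\norm{x}_1$. See Saunderson, Chandrasekaran, Parrilo and Willsky \cite[Thms.~3.4 and 4.2]{SCPW}, who also identify the corresponding flatness constant $1/\sqrt2$. Balance is much weaker than flatness: a balanced signal may keep all but a fraction $1/n$ of its energy in one entry.

\subsection{Our Results}

We show that the number of measurements is governed by a quantitative form of balance. Let $k(x)$ be the least value of $\norm{v}_2^2$ over vectors $v\perp x$ in $[-1,1]^n$ that equal $1$ at the largest entry of $x$. Then PhaseLift needs
\[
m=(2+o(1))\,n\,k(x)^2
\]
measurements, whenever $\log n\ll k(x)\ll\sqrt n$.

For example, the signal $(s,1,\dots,1,0,\dots,0)$ with $s$ ones has $k(x)=s+1$. If a fraction $\gamma$ of the energy is spread evenly outside the peak, with $1/n\le\gamma\le1/2$, then $k(x)=1/\gamma$ and the threshold is $2n/\gamma^2$ in the range above. The cost is of order $n^2$ as soon as $\gamma\le n^{-1/2}$, long before the signal stops being balanced.

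We prove two theorems. The first says that, above the threshold, $xx^T$ is the only positive semidefinite matrix that fits the data, for all such signals at once. The second says that, below the threshold, some matrix of smaller trace fits the data. So trace minimization and the feasibility problem share the same threshold. The threshold belongs to the relaxation, since $O(n)$ measurements already determine these signals (Remark~\ref{rem-unique}).

The constant has a simple explanation. Combinations of the matrices $a_ia_i^T$ can imitate the off-diagonal part of $vv^T$, up to a semicircular error of norm $\sqrt{2n/m}\,\norm{v}_2^2$. Positivity can absorb an error of norm one, and no more.

\subsection{Outline of the Paper, and Notation}

Section~\ref{sec-prelim} contains definitions and tools. The theorems are stated in Section~\ref{sec-main} and proved in Sections~\ref{sec-outline} through~\ref{sec-fail}. Section~\ref{sec-disc} discusses what remains open.

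The operator, Frobenius and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$. For a symmetric matrix $H$, we write $H^\circ$ for $H$ with its diagonal set to zero. The letters $C,c$ denote positive absolute constants, and subscripts such as $C_\delta$ indicate dependence on a parameter. We put
\begin{gather*}
\calA(H)=(a_i^THa_i)_{i\le m},\qquad \norm{H}_\calA=\tfrac1m\norm{\calA(H)}_1,\\
G(\lambda)=\sum_{i=1}^m\lambda_i(a_ia_i^T-I),\qquad\rho=\sqrt{2n/m}.
\end{gather*}
Note that $G(\lambda)$ has zero diagonal.

\section{Preliminaries}\label{sec-prelim}

\begin{definition}
For $x\ne0$, let
\[
k_j(x)=\min\{\norm{v}_2^2:\ v\perp x,\ v_j=\norm{v}_\infty=1\},
\]
with $\min\emptyset=\infty$. The \emph{balancing number} of $x$ is $k(x)=\max_jk_j(x)$.
\end{definition}

We have $k_j(x)\le k$ exactly when $|x_j|\le\sum_{l\ne j}t_l|x_l|$ for some $t_l\in[0,1]$ with $\sum t_l^2\le k-1$. Hence the maximum is attained at a largest entry, and $k(x)$ is finite exactly when $x$ is balanced.

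\begin{lemma}\label{lem-balance}
Let $x$ be balanced, with $|x_1|=\norm{x}_\infty$, and choose $\tau>0$ with $\sum_{l\ge2}|x_l|\min\{1,\tau|x_l|\}=|x_1|$. Then
\[
k:=k(x)=1+\sum_{l\ge2}\min\{1,\tau|x_l|\}^2 .
\]
Moreover, there are a vector $v$ and a diagonal matrix $D$ with
\begin{equation}\label{eq-vD}
\norm{v}_2^2=k,\quad \Tr D=k^2,\quad vv^T-D\succeq0\text{ on }x^\perp.
\end{equation}
\end{lemma}

\begin{proof}
After changing signs, $x\ge0$. Put $v_1=1$, and for $l\ge2$ put $v_l=-\min\{1,\tau x_l\}$ and $c_l=(\tau x_l-1)_+$. Then $v\perp x$, and for some number $\kappa$,
\[
v=-\tau x+\kappa e_1+\textstyle\sum_lc_l(e_1+e_l).
\]
So every $z\perp x$ satisfies $v^Tz=\kappa z_1+\sum_lc_l(z_1+z_l)$. Taking $z=v$ gives $\kappa=\norm{v}_2^2$. If $z_1=\norm{z}_\infty=1$, then $v^Tz\ge\kappa$, and hence $\norm{z}_2^2\ge\kappa$. Thus $\kappa=k$. Finally, since $2z_1(z_1+z_l)\ge z_1^2-z_l^2$, every $z\perp x$ satisfies
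\[
(v^Tz)^2\ge k^2z_1^2+k\textstyle\sum_lc_l(z_1^2-z_l^2)=:z^TDz.\qedhere
\]
\end{proof}

In particular, if $|x_1|\max_{l\ge2}|x_l|\le\sum_{l\ge2}x_l^2$, then
\begin{equation}\label{eq-mu}
k(x)=\frac1{1-\mu^2},\qquad\mu=\frac{\norm{x}_\infty}{\norm{x}_2}.
\end{equation}

We use the following standard facts. Here $a$ is uniform on $\{1,-1\}^n$.

(F1) If $M=M^\circ$ and $q=a^TMa$, then $\EE q^2=2\norm{M}_F^2$ and $\EE\, q(aa^T-I)=2M$. Bonami's lemma \cite[Ch.~9]{OD} gives $\EE q^4\le81(\EE q^2)^2$, so $\EE|q|\ge\norm{M}_F/9$. By Bessel's inequality, $\norm{\EE\, g(a)(aa^T-I)}_F^2\le2\EE g^2$ for every function $g$.

(F2) If $\norm{\lambda}_\infty\le1$ and $0\le t\le c$, then
\[
\EE\exp(t\norm{G(\lambda)})\le2\cdot9^n\exp(Ct^2\norm{\lambda}_2^2).
\]
This follows from a $\frac14$-net of the sphere, because $(a^Tu)^2-1$ is centered and subexponential for unit $u$ \cite[Sec.~5.2]{V}. If also $\norm{\lambda}_2^2\le s$ with $s\ge n$, then $\norm{G(\lambda)}\le C\sqrt{sn}$ with probability at least $1-e^{-2n}$.

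(F3) If $F$ is convex and $\Lambda$-Lipschitz on $[-1,1]^N$, then at a uniformly random vertex, $\Pr[|F-\EE F|>t]\le Ce^{-ct^2/\Lambda^2}$ (Talagrand \cite{T}).

(F4) For any $m\ge N$ vectors $b_i\in\{1,-1\}^N$, there is $\sigma\in\{1,-1\}^N$ with $\max_i|b_i^T\sigma|\le C\sqrt{N\log(2m/N)}$ (Spencer \cite{Sp}).

\section{PhaseLift}\label{sec-main}

Without noise, PhaseLift is the program
\begin{equation}\label{eq-pl}
\text{minimize }\Tr X\quad\text{subject to }X\succeq0,\ \calA(X)=y.
\end{equation}
We say that it \emph{recovers} $x$ if $xx^T$ is the only feasible point, and that it \emph{fails} on $x$ if $xx^T$ is not a minimizer. With noise we use, as in \cite{CL,KL}, the program
\begin{equation}\label{eq-pln}
\text{minimize }\norm{\calA(X)-y}_1\quad\text{subject to }X\succeq0.
\end{equation}

\subsection{Recovery Above the Threshold}

\begin{theorem}\label{thm-rec}
For every $\eps\in(0,1)$ there is $C_\eps$ such that, if $n\ge C_\eps$ and $m\ge C_\eps n$, the following holds with probability at least $1-e^{-n}$. PhaseLift recovers every $x$ with
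\[
k:=k(x)\le(1-\eps)\sqrt{m/2n}.
\]
Moreover, for every such $x$ and every noise vector $w$, each solution $\widehat X$ of \eqref{eq-pln} satisfies, with $\eta=\norm{w}_1/m$,
\begin{align*}
\norm{(\widehat X-xx^T)^\circ}_F&\le C_\eps\eta,\\
\norm{\widehat X-xx^T}_F&\le C_\eps\bigl(k\eta+\norm{x}_2\sqrt{k\eta}\bigr).
\end{align*}
\end{theorem}

The square root cannot be removed in general. The measurements of $e_1+e_2$ and of $\sqrt{1+t}\,e_1+\sqrt{1-t}\,e_2$ differ by only $O(t^2)$.

\subsection{Failure Below the Threshold}

\begin{theorem}\label{thm-fail}
For every $\eps\in(0,1)$ there is $C_\eps$ such that the following holds when $C_\eps n\le m\le n^2/C_\eps$.
\begin{itemize}
\item[(a)] Fix any $x$ with
\[
k(x)\ge\max\{(1+\eps)\sqrt{m/2n},\ C_\eps\log n\}.
\]
With probability at least $1-1/n$, PhaseLift fails on $x$.
\item[(b)] With probability at least $1-1/n$, PhaseLift fails on some $x$ with $k(x)=(1+\eps)\sqrt{m/2n}$.
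\end{itemize}
\end{theorem}

\begin{cor}\label{cor}
Fix $\eps\in(0,1)$ and let $n\to\infty$, with $x$ and $k$ depending on $n$. The following hold with probability tending to one.
\begin{itemize}
\item[(a)] Suppose $k(x)/\log n\to\infty$ and $k(x)/\sqrt n\to0$. PhaseLift recovers $x$ if $m\ge(2+\eps)nk(x)^2$, and fails on $x$ if $m\le(2-\eps)nk(x)^2$.
\item[(b)] Suppose $k\to\infty$ and $k/\sqrt n\to0$. PhaseLift recovers all $x$ with $k(x)\le k$ if $m\ge(2+\eps)nk^2$, and fails on one of them if $m\le(2-\eps)nk^2$.
\item[(c)] Suppose $C\log n\le k(x)<\infty$, and let $m_0=n\min\{k(x)^2,n\}$. PhaseLift recovers $x$ if $m\ge Cm_0$, and fails on $x$ if $m\le cm_0$.
\end{itemize}
\end{cor}

\section{Proof Outline}\label{sec-outline}

Since $\calA$ barely sees the diagonal, we measure symmetric matrices by the seminorm
\[
\nu(H)=\min\{\norm{H-D}_*:\ D\text{ diagonal}\}.
\]
For a set of indices $S$, let $H[S^c]$ be the principal submatrix outside $S$, and let $H^S$ be $H$ with the diagonal entries in $S$ set to zero. The rows and columns of $H^S$ indexed by $S$ form a matrix of rank at most $2|S|$, with entries from $H^\circ$. Therefore
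\begin{equation}\label{eq-S}
\nu(H)\le\norm{H^S}_*\le\norm{H[S^c]}_*+\sqrt{2|S|}\,\norm{H^\circ}_F.
\end{equation}

\subsection{Injectivity of the sampling operator}

We need a rough estimate and a sharp one. Both are proved in Section~\ref{sec-inj}.

\begin{lemma}\label{lem-rough}
If $m\ge n$, then with probability at least $1-2e^{-2n}$, all symmetric $H$ satisfy
\begin{equation}\label{eq-rough}
\norm{H^\circ}_F+|\Tr H|\le C\bigl(\rho\,\nu(H)+\norm{H}_\calA\bigr).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem-sharp}
Let $\delta>0$, $n\ge C_\delta$ and $m\ge C_\delta n$. With probability at least $1-3e^{-2n}$, all symmetric $H$ satisfy
\begin{equation}\label{eq-sharp}
\norm{H^\circ}\le(1+\delta)\rho\,\nu(H)+C_\delta\norm{H}_\calA.
\end{equation}
\end{lemma}

The first is a standard empirical process estimate, in the spirit of \cite{KRT,KS}. The second adapts the barrier method of Batson, Spielman and Srivastava \cite{BSS}, which was applied to sample covariance matrices in \cite{SV,CT}. Here the weights have both signs and depend on the $a_i$, and the failure probability must be small enough to allow a union bound over the sphere.

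\begin{remark}\label{rem-unique}
If $m\ge Cn$, then \eqref{eq-rough} shows that the data determine every $x$ with at least three nonzero entries, up to sign. Indeed, let $H=zz^T-xx^T\in\ker\calA$. For a uniformly random coordinate projection $P$, we have $H^\circ=2\EE[PH(I-P)+(I-P)HP]$. The bracket has rank at most four, so $\nu(H)\le4\norm{H^\circ}_F$. Hence $H^\circ=0$, which forces $z=\pm x$.
\end{remark}

\subsection{Feasible directions}

The next lemma takes the place of a dual certificate.

\begin{lemma}\label{lem-det}
Let $k=k(x)<\infty$, $X\succeq0$ and $H=X-xx^T$. For every $\delta\in(0,1)$,
\begin{equation}\label{eq-det1}
(1-\delta)\nu(H)\le\Tr H+k\norm{H^\circ}+6\sqrt{k/\delta}\,\norm{H^\circ}_F.
\end{equation}
Also, with $\Delta=|\Tr H|+(k+4)\norm{H^\circ}$,
\begin{equation}\label{eq-det2}
\norm{H-H^\circ}_F\le3\Delta+\norm{x}_2\sqrt\Delta.
\end{equation}
\end{lemma}

\begin{proof}
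Let $H_{jj}$ be the smallest diagonal entry. Since $H$ has at most one negative eigenvalue, no $2\times2$ principal submatrix is negative definite. Hence $H_{ll}\ge-\norm{H^\circ}$ for all $l\ne j$.

Let $v$ attain $k_j(x)$, and put $R=\diag(\sqrt{1-v_l^2})$ and $\tilde H=RHR$. Since $R_{jj}=0$, we have $\tilde H\succeq-2\norm{H^\circ}I$. This matrix also has at most one negative eigenvalue, so $\norm{\tilde H}_*\le\Tr\tilde H+4\norm{H^\circ}$. As $Hv=Xv$, we have $\Tr\tilde H=\Tr H-v^TXv+v^TH^\circ v$. Thus
\begin{equation}\label{eq-det0}
\norm{\tilde H}_*+v^TXv\le\Tr H+(k+4)\norm{H^\circ}.
\end{equation}
The set $S=\{l:v_l^2>\delta\}$ has at most $k/\delta$ elements, and $(1-\delta)\norm{H[S^c]}_*\le\norm{\tilde H}_*$. So \eqref{eq-S} gives \eqref{eq-det1}.

Next, $H_{ll}=\tilde H_{ll}+v_l(Xv-H^\circ v)_l$, and hence
\[
\norm{H-H^\circ}_F\le\norm{\tilde H}_*+\sqrt k\norm{H^\circ}+\norm{Xv}_2.
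\]
The first two terms are at most $\Delta$ each. By \eqref{eq-det0}, $\norm{Xv}_2^2\le(\Tr X)\,v^TXv\le(\norm{x}_2^2+\Delta)\Delta$. This gives \eqref{eq-det2}.
\end{proof}

\subsection{Interpolation by positive semidefinite matrices}

To make PhaseLift fail, we will add to the matrix $vv^T-D$ in \eqref{eq-vD} a positive semidefinite matrix that cancels its measurements. The trace of the added matrix is controlled by the following lemma, proved in Section~\ref{sec-interp}.

\begin{lemma}\label{lem-interp}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $m\le c_\delta n^2$, the following holds with probability at least $1-\frac1{3n}$. For every $b\in\RR^m$ with
\[
\norm{b}_2\le(2-\delta)\sqrt n,\qquad\norm{b}_\infty\le c_\delta,
\]
there is $W\succeq0$ with $\Tr W=1$ and $a_i^TWa_i=1+b_i$ for all $i$.
\end{lemma}

This is a matrix analogue of the inclusion for random polytopes in \cite{LPRT}. The closest result we know is the interpolation theorem of Koehler and Sohn \cite[Thm.~1.9]{KoS}, from ellipsoid fitting. It reaches every ratio $m/n^2<1/2$, but it assumes a fourth moment greater than one, and it has unspecified constants and logarithmic factors. We need the constant $2$.

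\subsection{Combining the pieces}

We now prove Theorem~\ref{thm-rec}. Take $\delta=\eps/4$, and assume \eqref{eq-rough} and \eqref{eq-sharp}. The matrix $H=\widehat X-xx^T$ satisfies $\norm{H}_\calA\le2\eta$, because $xx^T$ competes in \eqref{eq-pln}. By assumption $k\rho\le1-\eps$, so $\sqrt k\rho\le\sqrt\rho$. Substituting into \eqref{eq-det1} gives
\[
(1-\delta)\nu(H)\le\bigl[(1+\delta)(1-\eps)+C\sqrt{\rho/\delta}\bigr]\nu(H)+C_\delta k\eta.
\]
When $m/n$ is large, the bracket is at most $1-\eps/2$. Hence $\nu(H)\le C_\eps k\eta$. Now \eqref{eq-rough} gives $\norm{H^\circ}_F+|\Tr H|\le C_\eps\eta$, and \eqref{eq-det2} bounds the diagonal. When $w=0$, every feasible point of \eqref{eq-pl} solves \eqref{eq-pln}, and so equals $xx^T$. \qed

\section{Injectivity of the sampling operator}\label{sec-inj}

\subsection{Proof of Lemma~\ref{lem-rough}}

Let
\[
\Xi=\sup_{\norm{H}_*\le1}\Bigl|\sum_i\bigl(|a_i^TH^\circ a_i|-\EE|a^TH^\circ a|\bigr)\Bigr|.
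\]
Symmetrization and contraction \cite[Lemma~6.3, Thm.~4.12]{LT} give $\EE e^{t\Xi}\le\EE e^{4t\norm{G(\sigma)}}$, where $\sigma$ is an independent vector of random signs. By (F2) with $t=c\sqrt{n/m}$, both $\Xi$ and $\norm{G(\mathbf 1)}$ are at most $C\sqrt{mn}$, with probability at least $1-2e^{-2n}$.

The identity $m\Tr H=\sum_i\calA(H)_i-\langle G(\mathbf 1),H\rangle$ now gives $|\Tr H|\le\norm{H}_\calA+C\rho\,\nu(H)$. Also, by (F1),
\[
\tfrac19\norm{H^\circ}_F\le\tfrac1m\sum_i|a_i^TH^\circ a_i|+C\rho\,\nu(H),
\]
and the average on the right is at most $\norm{H}_\calA+|\Tr H|$. \qed

\subsection{Proof of Lemma~\ref{lem-sharp}}

We may assume $\delta\le1/10$, and it suffices to obtain the factor $1+C\sqrt\delta$. Put
\[
K=1/\delta,\qquad\phi=\sqrt{n/m},\qquad r=\theta\phi/\sqrt n.
\]
We first choose $\theta$ small in terms of $\delta$. We then take $n$ and $m/n$ large in terms of $\delta$ and $\theta$.

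Fix a unit vector $u$, and let $M=(uu^T)^\circ$. We claim that, except with probability $(\delta/3)^ne^{-2n}$, there are $\lambda,N,F$ with
\begin{equation}\label{eq-claim}
\begin{gathered}
G(\lambda)=\sqrt2\,mM+N+F,\\
\norm{N}\le(2+10\delta)\sqrt{mn},\qquad\norm{F}_F\le C\delta m,\\
\norm{\lambda}_\infty\le K,\qquad|\textstyle\sum_i\lambda_i|\le C\delta m.
\end{gathered}
\end{equation}

\textbf{Part 1:} We construct $\lambda$ one entry at a time, together with two sequences of matrices $T_i^\pm$. Start from $T_0^\pm=\sqrt{mn}\,I$, and write $R_i^\pm=(T_i^\pm)^{-1}$. Let $\EE_i$ denote expectation given $a_1,\dots,a_{i-1}$.

Put $q_i=a_i^TMa_i$. Set $\lambda_i=q_i/\sqrt2$ if $|q_i|\le K$ and
\begin{equation}\label{eq-test}
|a_i^TQa_i-\Tr Q|\le K^2\norm{Q}_F
\end{equation}
for each of the four matrices $Q=R_{i-1}^\pm,(R_{i-1}^\pm)^2$. Otherwise set $\lambda_i=0$. Define
\begin{gather*}
M_i=\EE_i\,\lambda_i(a_ia_i^T-I),\qquad Z_i=\lambda_i(a_ia_i^T-I)-M_i,\\
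\gamma_i=\phi\bigl((1+7\delta)\lambda_i^2+\delta\bigr).
\end{gather*}
Obtain $T_i^\pm$ from $T_{i-1}^\pm+\gamma_iI\mp Z_i$ by raising every eigenvalue below $1/r$ to $1/r$. This adds a matrix $P_i^\pm\succeq0$. We always have $\norm{R_i^\pm}\le r$, including at $i=0$, as $n\ge\theta^{-2}$.

By Chebyshev's inequality, one of the tests \eqref{eq-test} fails with conditional probability at most $8K^{-4}$. So by (F1),
\[
\EE_i(\lambda_i-q_i/\sqrt2)^2\le K^{-2}\EE q_i^4+8K^{-2}\le C\delta^2.
\]
Also $\EE_i\lambda_i^2\le1$. Using (F1) again,
\begin{equation}\label{eq-means}
\begin{gathered}
\norm{M_i}_F\le\sqrt2,\qquad\norm{M_i-\sqrt2M}_F\le C\delta,\\
|\EE_i\lambda_i|\le C\delta.
\end{gathered}
\end{equation}
By Azuma's inequality, except with probability $3e^{-c_\delta m}$,
\begin{equation}\label{eq-azuma}
\textstyle\sum_i\lambda_i^2\le(1+\delta)m,\qquad|\sum_i\lambda_i|\le C\delta m.
\end{equation}

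\textbf{Part 2:} We estimate one step for the sign $+$, dropping the superscript. The other sign is treated identically. Write $R=R_{i-1}$ and $s_i=\norm{R}_F$, and suppose that $\Tr R\le(1+\delta)\phi$. Then $s_i^2\le2r\phi\le2\phi^2/\sqrt n$ and $\norm{R^2}_F\le rs_i$. If $\lambda_i\ne0$, then \eqref{eq-test} gives
\begin{equation}\label{eq-forms}
a_i^TRa_i\le(1+2\delta)\phi,\quad a_i^TR^2a_i\le(1+\delta)s_i^2+K^5r^2.
\end{equation}
We have $Z_i-\gamma_iI=\lambda_ia_ia_i^T-J$ with $\norm{J}\le2K$. Hence the matrix $U=R^{1/2}(Z_i-\gamma_iI)R^{1/2}$ has norm at most $4K\phi\le\delta/2$. So $T'=T_{i-1}+\gamma_iI-Z_i$ is positive definite, and $(I-U)^{-1}\preceq I+U+(1+\delta)U^2$. With $\xi_i=\Tr(R^2Z_i)$, this yields
\[
\Tr(T')^{-1}\le\Tr R+\xi_i-\gamma_is_i^2+(1+\delta)\norm{R^{1/2}U}_F^2.
\]
By the triangle inequality,
\[
\norm{R^{1/2}U}_F\le|\lambda_i|(a_i^TR^2a_i\cdot a_i^TRa_i)^{1/2}+2Ks_i\sqrt r.
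\]
We square this using $(p+p')^2\le(1+\delta)p^2+2Kp'^2$, and insert \eqref{eq-forms}, to get
\[
(1+\delta)\norm{R^{1/2}U}_F^2\le(1+7\delta)\lambda_i^2\phi s_i^2+2K^7\phi r^2+9K^3rs_i^2.
\]
For large $n$ we have $9K^3r\le\delta\phi/2$. For small $\theta$ we have $2K^7r^2=2K^7\theta^2/m\le\delta/(2m)$. Finally, raising an eigenvalue $t\in(0,1/r)$ to $1/r$ lowers the trace of the inverse by $1/t-r\ge r^2(1/r-t)$. Altogether,
\begin{equation}\label{eq-step}
\Tr R_i+r^2\Tr P_i\le\Tr R_{i-1}+\xi_i-\frac{\delta\phi s_i^2}2+\frac{\delta\phi}{2m}.
\end{equation}

\textbf{Part 3:} We sum these steps. The variable $\xi_i$ is the conditional centering of $\lambda_i(a_i^TR^2a_i-\Tr R^2)$, whose modulus is always at most $K^3rs_i$. Put $t=\delta\phi/(K^6r^2)$. By Hoeffding's lemma,
\[
\exp\Bigl(t\sum_{l\le i}\bigl(\xi_l-\tfrac12\delta\phi s_l^2\bigr)\Bigr)
\]
is a supermartingale. By the maximal inequality, the sum in the exponent never exceeds $\delta\phi/2$, except with probability
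\[
e^{-t\delta\phi/2}=\exp\bigl(-n/(2K^8\theta^2)\bigr).
\]
Our choice of parameters makes the total failure probability, for both signs and for \eqref{eq-azuma}, at most $(\delta/3)^ne^{-2n}$.

On the remaining event, induction from $\Tr R_0=\phi$ using \eqref{eq-step} shows that
\[
\Tr R_i+r^2\textstyle\sum_{l\le i}\Tr P_l\le(1+\delta)\phi\qquad(i\le m).
\]
Thus $P^\pm=\sum_iP_i^\pm$ has trace at most $2\sqrt{mn}/\theta^2\le\delta m$. Let $Z=\sum_iZ_i$ and $\Lambda=(2+10\delta)\sqrt{mn}$. By \eqref{eq-azuma}, $\sqrt{mn}+\sum_i\gamma_i\le\Lambda$. Since $T_m^\pm\succ0$, we get
\[
\pm Z\preceq\Lambda I+P^\pm,\quad\text{so}\quad\Tr(\pm Z-\Lambda I)_+\le\delta m.
\]
Let $N$ be $Z$ with its eigenvalues clipped to $[-\Lambda,\Lambda]$. Then $\norm{Z-N}_F\le2\delta m$. Together with \eqref{eq-means}, this proves \eqref{eq-claim}.

\textbf{Part 4:} With probability at least $1-3e^{-2n}$, we have \eqref{eq-rough}, and we have \eqref{eq-claim} for all $u$ in a $\delta$-net of the sphere with at most $(3/\delta)^n$ points.

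Given $H$, choose $H_0$ with $H_0^\circ=H^\circ$ and $\norm{H_0}_*=\nu(H)$. Let $S$ index the $\lfloor\delta/\rho^2\rfloor$ diagonal entries of $H_0$ of largest modulus (all of them, if there are fewer), and put $H'=H_0^S$. The diagonal of $H_0$ has $\ell_1$ norm at most $\nu(H)$. With \eqref{eq-S}, this gives
\begin{align*}
\norm{H'}_F&\le\norm{H^\circ}_F+\rho\,\nu(H)/\sqrt\delta,\\
\norm{H'}_*&\le\nu(H)+\sqrt{2\delta}\,\norm{H^\circ}_F/\rho.
\end{align*}
Since $G(\lambda)$ has zero diagonal,
\[
\langle G(\lambda),H'\rangle=\textstyle\sum_i\lambda_i\calA(H)_i-(\sum_i\lambda_i)\Tr H.
\]
Pairing \eqref{eq-claim} with $H'$, and then using \eqref{eq-rough}, we obtain
\begin{align*}
|u^TH^\circ u|&\le(1+5\delta)\rho\norm{H'}_*+K\norm{H}_\calA\\
&\qquad+C\delta\bigl(\norm{H'}_F+|\Tr H|\bigr)\\
&\le(1+C\sqrt\delta)\rho\,\nu(H)+C_\delta\norm{H}_\calA.
\end{align*}
The maximum of the left side over the net is at least $(1-2\delta)\norm{H^\circ}$. This completes the proof. \qed

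\section{Constructing the interpolating matrix}\label{sec-interp}

We now prove Lemma~\ref{lem-interp}. By decreasing $c_\delta$, we may assume that $n$ is large in terms of $\delta$. For $\beta\in(0,\frac12]$, define
\[
\Psi(M)=\max\{\langle M,W\rangle:\ 0\preceq W\preceq\tfrac1{\beta n}I,\ \Tr W=1\}
\]
and $\psi(\lambda)=\EE\Psi(G(\lambda))$. As $W$ ranges over this set, the vectors $(a_i^TWa_i-1)_i$ form a compact convex set with support function $\Psi(G(\lambda))$. So it suffices to show that
\begin{equation}\label{eq-goal}
\lambda^Tb\le\Psi(G(\lambda))
\end{equation}
for all $\lambda$, and all $b$ as in the lemma. By Lemma~\ref{lem-semi} in the appendix, we can fix $\beta$ and $\Gamma$, depending only on $\delta$, such that
\begin{equation}\label{eq-semi}
\psi(\lambda)\ge(2-\tfrac\delta2)\sqrt n\norm{\lambda}_2-\Gamma n\norm{\lambda}_\infty\quad\text{for all }\lambda.
\end{equation}

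\textbf{Part 1:} We record two properties of $\Psi$, valid for any $\beta$. Fix $\lambda$ and $M=M^\circ$, and let $Y=\Psi(M+G(\lambda))$. First,
\begin{equation}\label{eq-conc}
\Pr[|Y-\EE Y|>t]\le C\exp(-c\beta^2nt^2/\norm{\lambda}_2^2).
\end{equation}
Indeed, if $\lambda_i<0$, then on sign vectors $\lambda_ia_i^TWa_i$ differs by a constant from the convex function $|\lambda_i|a_i^T(\frac1{\beta n}I-W)a_i$. So $Y$ extends to a maximum of convex functions on $[-1,1]^{mn}$, each with gradient of norm at most $2\norm{\lambda}_2/(\beta\sqrt n)$. Now (F3) applies.

Second,
\begin{equation}\label{eq-jensen}
\EE Y\ge\max\{\Psi(M),\psi(\lambda)\}.
\end{equation}
The first bound is Jensen's inequality. For the second, let $\Sigma$ be an independent diagonal matrix of random signs. Conjugation by $\Sigma$ preserves $\Psi$ and the law of $G(\lambda)$, so $\EE Y=\EE\Psi(\Sigma M\Sigma+G(\lambda))$. Since $\EE\,\Sigma M\Sigma=0$, Jensen's inequality applies again.

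\textbf{Part 2:} We bound $\Psi$ from below on sparse vectors. If $\Tr M=0$, then
\begin{equation}\label{eq-nuc}
\Psi(M)\ge\norm{M}_*/(2n).
\end{equation}
To see this, take $W=\frac1n\Pi+\frac1n(1-\frac1n\Tr\Pi)I$, where $\Pi$ projects onto the positive eigenspaces of $M$.

Let $L$ be a fixed positive integer, let $\lambda$ have at most $Ln$ nonzero entries, and put $Q=G(\sign\lambda)$. Then $\EE\langle G(\lambda),Q\rangle=n(n-1)\norm{\lambda}_1$, and always $|\langle G(\lambda),Q\rangle|\le Ln^3\norm{\lambda}_1$. By (F2), $\norm{Q}\le C\sqrt L\,n$ except with probability $e^{-2n}$. So for large $n$, \eqref{eq-nuc} gives
\begin{equation}\label{eq-mid}
\psi(\lambda)\ge c\norm{\lambda}_1/\sqrt L.
\end{equation}

Next, let $s=\lceil n^{1/4}\rceil$. Except with probability $2m^2e^{-n^{1/3}/2}$, we have $|a_i^Ta_l|\le n^{2/3}$ for all $i\ne l$. On this event, consider any $\lambda$ with at most $s$ nonzero entries. Gershgorin's theorem, applied to the Gram matrix of the corresponding $a_i$, gives $\norm{Q}\le3n$. Also $\langle G(\lambda),Q\rangle\ge(n^2-n-sn^{4/3})\norm{\lambda}_1$. Hence, for all such $\lambda$ at once,
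\begin{equation}\label{eq-top}
\Psi(G(\lambda))\ge\norm{\lambda}_1/12.
\end{equation}

\textbf{Part 3:} We show that entries of different sizes cannot cancel. Consider sums $\lambda=\lambda^1+\lambda^2+\lambda^3$ of disjointly supported vectors, where $\lambda^1+\lambda^2$ has at most $Ln$ nonzero entries and
\begin{equation}\label{eq-class}
\norm{\lambda^1+\lambda^2}_1\le1,\quad\norm{\lambda^2}_2^2\le\tfrac1s,\quad\norm{\lambda^3}_2^2\le\tfrac1n.
\end{equation}
Fix $\zeta>0$. We claim that if $m/n^2$ is small in terms of $\beta,L,\zeta$, then with probability at least $1-e^{-n}$, all such sums satisfy
\begin{equation}\label{eq-three}
\Psi(G(\lambda))+\zeta\ge\max\{\Psi(G(\lambda^1)),\psi(\lambda^2),\psi(\lambda^3)\}.
\end{equation}

For a fixed sum, apply \eqref{eq-conc} and \eqref{eq-jensen} twice. First condition on the $a_i$ indexed by the support of $\lambda^1$, and then on those indexed by the support of $\lambda^1+\lambda^2$. This gives
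\begin{align*}
\Psi(G(\lambda^1+\lambda^2))&\ge\max\{\Psi(G(\lambda^1)),\psi(\lambda^2)\}-\tfrac\zeta4,\\
\Psi(G(\lambda))&\ge\max\{\Psi(G(\lambda^1+\lambda^2)),\psi(\lambda^3)\}-\tfrac\zeta4.
\end{align*}
The failure probabilities are at most $Ce^{-c\beta^2\zeta^2n^{5/4}}$ and $Ce^{-c\beta^2\zeta^2n^2}$, respectively.

To pass to all sums, note that $\psi$ and $\Psi\circ G$ are nonnegative and sublinear. Since $\norm{W}_F^2\le1/(\beta n)$ in the definition of $\Psi$, we have $\psi(z)\le\sqrt{n/\beta}\,\norm{z}_2$. By \eqref{eq-conc}, $\Psi\circ G\le2\sqrt{n/\beta}$ on a $\frac12$-net of the unit ball of $\RR^m$, except with probability $C5^me^{-c\beta n^2}$. On that event, both functions are $4\sqrt{n/\beta}$-Lipschitz.

Now round $\lambda^1$ and $\lambda^2$ toward zero, to multiples of $n^{-2}$. This leaves at most $e^{CLn\log n}$ pairs. For each pair, approximate $\lambda^3$ from a net of mesh $c\zeta\sqrt{\beta/n}$ in the ball of radius $n^{-1/2}$ on the remaining coordinates. The net has at most $(C/(\zeta\sqrt\beta))^m$ points. The first inequality above involves only the pair, so a union bound covers both inequalities. The approximation changes each side of \eqref{eq-three} by at most $\zeta/4$, which proves the claim.

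\textbf{Part 4:} Given $\lambda\ne0$, let $\lambda^1$ consist of its $s$ entries of largest modulus, $\lambda^2$ of the next $Ln-s$, and $\lambda^3$ of the rest. Put $\alpha=\norm{\lambda^1+\lambda^2}_1$ and $\omega=\sqrt n\norm{\lambda^3}_2$, and rescale so that $\alpha+\omega=1$. Then \eqref{eq-class} holds, and $\norm{\lambda^3}_\infty\le\alpha/(Ln)$.

Write $h=\Psi(G(\lambda))+\zeta$. Combining \eqref{eq-three} with \eqref{eq-top}, \eqref{eq-mid} and \eqref{eq-semi}, we find
\[
\alpha\le C\sqrt L\,h,\qquad(2-\tfrac\delta2)\omega\le h+\frac{\Gamma\alpha}L\le\Bigl(1+\frac{C\Gamma}{\sqrt L}\Bigr)h.
\]
Choose $L$ so that $C\Gamma/\sqrt L\le\delta/8$. Then $(2-\delta)\omega\le(1-\delta/8)h$. Since $1=\alpha+\omega\le C\sqrt L\,h$, the choice $\zeta=c\delta/\sqrt L$ ensures that $\zeta\le\delta h/16$. For small $c_\delta$, we conclude that
\[
\lambda^Tb\le c_\delta\alpha+(2-\delta)\omega\le(1-\tfrac\delta{16})h\le\Psi(G(\lambda)).
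\]
This is \eqref{eq-goal}. \qed

\section{Proofs of Theorem~\ref{thm-fail} and Corollary~\ref{cor}}\label{sec-fail}

Take $\delta=\eps/10$, and assume the conclusion of Lemma~\ref{lem-interp}. To show that PhaseLift fails on $x$, it suffices to find $H$ with
\begin{equation}\label{eq-H}
\calA(H)=0,\qquad\Tr H=0,\qquad H\succ0\text{ on }x^\perp.
\end{equation}
Indeed, for small $t>0$ the matrix $xx^T+tH$ is then positive definite (take a Schur complement), is feasible, and has trace $\norm{x}_2^2$. Applying Lemma~\ref{lem-interp} to $b=b_0\mathbf 1$, with $b_0>0$ small, produces a matrix $W-\frac{1+b_0}nI$ in $\ker\calA$ with trace $-b_0$. Adding a small multiple of it keeps feasibility and lowers the trace.

Suppose first that $k(x)=\infty$, say $|x_1|>p:=\sum_{l\ge2}|x_l|$. By Cauchy--Schwarz, $x_1^2z_1^2\le p\sum_{l\ge2}|x_l|z_l^2$ for $z\perp x$. So \eqref{eq-H} holds for
\[
H=\diag(-x_1^2,p|x_2|,\dots,p|x_n|)+\tfrac{x_1^2-p^2}nI.
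\]
This is the classical obstruction; compare \cite[Lemma~3.2]{SCPW}.

Now let $(1+\eps)\sqrt{m/2n}\le k=k(x)<\infty$. Take $v,D$ as in \eqref{eq-vD}, and put $q_i=(a_i^Tv)^2/k-1$. Suppose that
\begin{equation}\label{eq-q}
\norm{q}_2\le(1+\delta)\sqrt{2m},\qquad\norm{q}_\infty\le c_\delta k/2.
\end{equation}
Then $b=-q/((1-\delta)k)$ satisfies $\norm{b}_\infty\le c_\delta$ and
\[
\norm{b}_2\le\frac{2(1+\delta)\sqrt n}{(1-\delta)(1+\eps)}\le(2-\delta)\sqrt n.
\]
With $W$ from Lemma~\ref{lem-interp}, set
\[
H=vv^T-D+(1-\delta)k^2W+\frac{\delta k^2-k}nI.
\]
We have $\Tr H=0$ and $a_i^THa_i=kq_i+(1-\delta)k^2b_i=0$. Since $m/n$ is large, $\delta k>1$, so $H\succ0$ on $x^\perp$. It remains to verify \eqref{eq-q}.

\textbf{Part (a):} Here $v$ is deterministic. By (F1) and Chebyshev's inequality, the first bound fails with probability at most $C/(\delta^2m)\le1/(3n)$. By Hoeffding's inequality, $\norm{q}_\infty\le8\log n\le c_\delta k/2$, except with probability $2m/n^4\le1/(3n)$.

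\textbf{Part (b):} Let $k=(1+\eps)\sqrt{m/2n}$, so that $2\le k\le n$. For $\sigma\in\{1,-1\}^{n-1}$, put
\[
v=\Bigl(1,\sqrt{\tfrac{k-1}{n-1}}\,\sigma\Bigr),\quad x=ke_1-v,\quad D=k^2e_1e_1^T.
\]
Then $k(x)=k$ by \eqref{eq-mu}, and \eqref{eq-vD} holds because $v^Tz=kz_1$ for $z\perp x$. By (F4), some $\sigma$ gives $\norm{q}_\infty\le\ell:=C\log(m/n)$, and $\ell\le c_\delta k/2$ when $m/n$ is large. For each fixed $\sigma$, Hoeffding's inequality gives
\[
\Pr\Bigl[\sum_i\min\{q_i^2,\ell^2\}>(2+4\delta)m\Bigr]\le e^{-\delta^2m/\ell^4}\le e^{-3n}.
\]
A union bound over $\sigma$ proves \eqref{eq-q} for the chosen one. This completes the proof of Theorem~\ref{thm-fail}. \qed

\medskip
Recovery is preserved when measurements are added, and failure is preserved when they are removed. So Corollary~\ref{cor} follows from the two theorems, once we check that $4n^2$ measurements recover every balanced signal.

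A nonzero quadratic function on $\{1,-1\}^n$ is nonzero on at least a quarter of the points. Hence each new measurement enlarges the span of the $a_ia_i^T$ with conditional probability at least $1/4$, until the span has its full dimension $1+\binom n2$. After $4n^2$ measurements this has happened with probability $1-e^{-cn^2}$. Then $\ker\calA$ consists of the traceless diagonal matrices, and \eqref{eq-det2} gives recovery. \qed

\section{Discussion}\label{sec-disc}

With Bernoulli measurements, PhaseLift does not break down at a fixed level of peakiness. Its cost rises from order $n$ to order $n^2$. In between, the cost depends on the signal, to first order, only through the balancing number.

Our results leave two ranges open. First, we have not found the leading constant when $k(x)$ is bounded, or when it is of order $\sqrt n$ or more. In the latter range $m$ is of order $n^2$, and the methods developed for ellipsoid fitting \cite{KoS} may apply. Second, when $k(x)$ is below a multiple of $\log n$, our lower bound concerns the whole class of signals rather than each one. For such signals a few of the $a_i$ can have $|a_i^Tv|$ comparable to $k(x)$, and Lemma~\ref{lem-interp} no longer applies. We do not know exactly which signals can profit from these rare measurements.

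It would also be interesting to find the corresponding threshold for complex measurements of constant modulus, and for positive semidefinite matrices of higher rank.

\appendix[A lower bound from the semicircle law]

The following is a weighted version of the semicircle law of Bai and Yin \cite{BY}, in the form that we need.

\begin{lemma}\label{lem-semi}
For every $\delta\in(0,1)$ there are $\beta$, $\Gamma$ and $n_0$ such that \eqref{eq-semi} holds for all $n\ge n_0$, all $m$ and all $\lambda\in\RR^m$.
\end{lemma}

\begin{proof}
Let $3\beta$ be the mass of $(2-\delta/4,2]$ under the semicircle law on $[-2,2]$. Suppose that no $\Gamma$ and $n_0$ work. Since $\psi\ge0$, there is then a sequence of counterexamples with $n\to\infty$, $\norm{\lambda}_2=1$, $\sqrt n\norm{\lambda}_\infty\to0$ and $\psi(\lambda)<(2-\delta/2)\sqrt n$.

Expand $\EE\Tr G(\lambda)^p$ over closed walks $j_1,i_1,j_2,\dots,j_p,i_p,j_1$, which alternate between coordinates $j_t$ and measurements $i_t$, with $j_t\ne j_{t+1}$. A walk contributes $\prod_t\lambda_{i_t}$ if it uses every edge an even number of times, and zero otherwise. So in a contributing walk, each measurement that occurs does so at least twice. If the walk has $f$ distinct measurements and $g$ distinct coordinates, then $2f\le p$, and $f+g\le p+1$ by connectedness. The walks of one such shape contribute to $n^{-1-p/2}\EE\Tr G(\lambda)^p$ at most
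\[
n^{f+g-p-1}\bigl(\sqrt n\norm{\lambda}_\infty\bigr)^{p-2f}
\]
in absolute value. Only shapes with $f=p/2$ and $g=p/2+1$ survive in the limit. These are rooted plane trees with $p/2$ edges, each subdivided by a measurement vertex, and each contributes $1+o(1)$. So the moments converge to those of the semicircle law, and the mean spectral distribution of $G(\lambda)/\sqrt n$ converges to that law.

The fraction of eigenvalues above $(2-\delta/4)\sqrt n$ therefore has mean at least $2\beta$ for large $n$. So it is at least $\beta$ with probability at least $\beta$. On that event, the normalized spectral projection onto those eigenvalues shows that $\Psi(G(\lambda))\ge(2-\delta/4)\sqrt n$. By \eqref{eq-conc}, $\psi(\lambda)\ge(2-\delta/4)\sqrt n-o(1)$, a contradiction.
\end{proof}

\end{document}
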